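\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\bp}{\bar p}
\newcommand{\msc}{\mu_{\mathrm{sc}}}
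\newcommand{\pl}{\mathrm{pl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The Optimal Restart Exponent for Spherical Spin Glass Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beyond the algorithmic threshold of a spherical spin glass, first-order methods succeed with
exponentially small probability. We determine the best possible exponent among algorithms making
$o(N)$ adaptive gradient queries. For every finite mixture without external field, the exponent of the
disorder-averaged success probability is given by a Parisi-type formula, in which monotonicity of the
order parameter is replaced by a constant lower bound. For pure models of degree $p\ge3$ the exponent is
explicit, and we construct an algorithm attaining it on typical instances, at every energy up to the
ground state. For these models this determines, to exponential order, how many non-communicating
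restarts are needed to reach a given energy. For example, near-ground states of the pure $3$-spin model
can be found in time $1.012^N$, while $1.011^N$ restarts of such methods cannot find them. The algorithm
rests on a flow that carries a uniformly random point close to a typical threshold state.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\xi(t)=\sum_{p\ge2}\gamma_p^2t^p$ be a nonzero polynomial. With independent standard Gaussian
coefficients $g_{i_1,\dots,i_p}$, set
\[
  h(x)=\frac1{\sqrt N}\sum_{p\ge2}\gamma_p\sum_{i_1,\dots,i_p=1}^N g_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p},
  \qquad\text{so that}\qquad \E\,h(x)h(y)=\frac1N\xi(\la x,y\ra).
\]
On the unit sphere of $\R^N$ this is the energy per spin of the spherical mixed $p$-spin model. Its
maximum converges to a constant $\OPT$, given by the zero-temperature Parisi formula
\cite{Tal06,Che13,CS17}. Subag \cite{Sub21} showed how to reach the energy
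\[
  \ALG=\int_0^1\sqrt{\xi''(q)}\de q
\]
in polynomial time. Often $\ALG<\OPT$; this is so for every pure model $\xi(t)=t^p$ with $p\ge3$.

Huang and Sellke \cite{HS23} proved the Parisi lower bound by building near-optimal points outward from
the origin, one radial layer at a time. Their full RSB layers are produced by Subag's algorithm. Their
1RSB layers are only shown to exist, by a second moment argument, and finding them is believed to take
exponential time. This raises a quantitative question: \emph{at what exponential cost can each energy
between $\ALG$ and $\OPT$ be reached?} We answer it for first-order methods with restarts.

\subsection{Main Results}

\begin{definition}
An \textbf{$n$-query algorithm} draws a seed independent of $h$, and then observes $\nabla h$ at $n$
points of $\R^N$. Each point is a measurable function of the seed and the previous answers. It outputs a
unit vector $x_{\rm out}$, which is a measurable function of the seed and all the answers.
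\end{definition}

No continuity, stability or efficiency is assumed. The class contains gradient ascent with or without
momentum, approximate message passing, and discretized Langevin dynamics under any annealing schedule.

For $\lambda>0$, let $\sB_\lambda$ be the set of right-continuous $B:[0,1]\to[0,\infty)$ such that
$B-\lambda\xi'$ is non-decreasing. Define
\begin{equation}\label{eq:kappa}
  \cP(B)=\frac12\int_0^1\Big(B(q)+\frac{\xi''(q)}{B(q)}\Big)\de q,\qquad
  \Lambda(\lambda)=\lambda\inf_{B\in\sB_\lambda}\cP(B),\qquad
  \kappa(E)=\sup_{\lambda>0}\{\lambda E-\Lambda(\lambda)\}.
\end{equation}
Here $\cP$ is the zero-temperature Parisi functional with order parameter $B'/\xi''$. Minimizing over
non-decreasing order parameters gives $\OPT$, and minimizing over all nonnegative ones gives $\ALG$; see
\cite[Section 2.2]{HS21}. In \eqref{eq:kappa} the only constraint is $B'/\xi''\ge\lambda$.

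\begin{theorem}\label{thm:annealed}
Let $\xi$ be a finite mixture without external field, $E>\ALG$ and $\eta>0$. Then $\kappa(E)>0$, and the
following hold for large $N$, with probabilities taken over both $h$ and the seed.
\begin{enumerate}[label=(\roman*)]
\item Fix a sequence $n_N=o(N)$. Every $n_N$-query algorithm satisfies
$\P[h(x_{\rm out})\ge E]\le e^{-(\kappa(E)-\eta)N}$.
\item For some $n=n(\xi,E,\eta)$, there is an $n$-query algorithm with
$\P[h(x_{\rm out})\ge E-\eta]\ge e^{-(\kappa(E)+\eta)N}$.
\end{enumerate}
\end{theorem}

Part (ii) says nothing about running time. The rare successes might all occur on rare instances, and then
restarting would be useless. This must be what happens when $E>\OPT$. Our main result shows that in pure
models, up to $\OPT$, a suitable algorithm gets all of its luck from the seed.

Let $\xi(t)=t^p$, so that $\ALG=2\sqrt{(p-1)/p}$. For $q\in(0,1)$ put
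\begin{equation}\label{eq:chi}
  \chi_1=\frac1{\sqrt{p(p-1)}},\qquad
  \chi_2=\frac{(p-1)(1-q)q^{p/2-1}}{1-q^{p-1}}\,\chi_1,\qquad
  t_q=1-\frac{(p-1)(1-q)q^{p-2}}{1-q^{p-1}},
\end{equation}
\begin{equation}\label{eq:curve}
  E_q=\frac1{p\chi_2}+(p-1)\chi_2,\qquad
  \kappa_q=\frac12\left\{\frac{1-q^p-pq^{p-1}(1-q)}{p(p-1)q^{p-2}(1-q)^2}\,t_q^2+t_q+\log(1-t_q)\right\}.
\end{equation}
Since $\chi_1/\chi_2=\frac1{p-1}\sum_{j=0}^{p-2}q^{\,j-(p-2)/2}$, the energy $E_q$ increases from $\ALG$
to $\infty$ as $q$ decreases from $1$ to $0$.

\begin{theorem}\label{thm:main}
Let $\xi(t)=t^p$ with $p\ge3$. Then $\kappa(E_q)=\kappa_q$ for all $q\in(0,1)$. Moreover, for each
$E\in(\ALG,\OPT]$ and $\eta>0$ there are constants $n,c>0$ and an $n$-query algorithm, using $O(N^p)$
operations, such that for large $N$, with probability $1-e^{-cN}$ over $h$,
\[
  \P\big[h(x_{\rm out})\ge E-\eta\;\big|\;h\big]\ge e^{-(\kappa(E)+\eta)N}.
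\]
\end{theorem}

An operation is a step of real arithmetic, a square root, or a Gaussian draw.

\begin{corollary}\label{cor:time}
Let $\xi(t)=t^p$ with $p\ge3$, $E\in(\ALG,\OPT]$ and $\eta>0$. Each of the following holds with
probability $1-e^{-cN}$.
\begin{enumerate}[label=(\roman*)]
\item Independent restarts find a point of energy at least $E-\eta$ in $e^{(\kappa(E)+\eta)N}$ operations
and polynomial memory.
\item Fix $n_N=o(N)$ and a list of at most $e^{(\kappa(E)-\eta)N}$ algorithms with $n_N$ queries each,
whose seeds may be shared. None of them reaches energy $E$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:main} with $\eta/3$ and keep the best of $e^{(\kappa(E)+2\eta/3)N}$ runs.
For (ii), apply Theorem~\ref{thm:annealed}(i) with $\eta/2$ and take a union bound.
\end{proof}

\begin{remark}
For $p=3$, writing $t=t_q$, the curve \eqref{eq:curve} is
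\[
  E=\sqrt{\tfrac23}\,\frac{2-t^2}{\sqrt{1-t^2}},\qquad
  \kappa=\frac12\Big\{t+\frac{t^2}2+\frac{t^3}{3(1-t)}+\log(1-t)\Big\}.
\]
At $\OPT\approx1.6570$ we have $t\approx0.5385$ and $\kappa\approx0.0115$, so $e^\kappa\approx1.0116$.
Sampling uniform points has exponent $\OPT^2/2\approx1.37$. Even drawing uniformly random local maxima
would have the larger exponent $\frac12\log2-\frac13\approx0.0132$ \cite{ABC13,Sub17}. For $p=4$ one finds
$\kappa(\OPT)\approx0.043$.
\end{remark}

\begin{remark}
Corollary~\ref{cor:time}(ii) also covers a single run which receives $(\kappa(E)-\eta)N/\log2$ bits of
advice from a helper who knows $h$. It is not a lower bound for all algorithms. In particular, we do not
know whether population methods, which clone and discard runs adaptively, have a smaller exponent. For
mixed models we determine only the disorder-averaged exponent.
\end{remark}

\subsection{Previous Work on Optimization Beyond the Threshold}

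The value $\ALG$ is attained by Hessian ascent \cite{Sub21} and by message passing \cite{AMS21}. The
latter paper introduced the Parisi formula with non-monotone order parameter. The closest earlier result
to ours is that of Huang and Sellke \cite{HS21}, who showed for even models that Lipschitz algorithms
exceed $\ALG+\eps$ with probability at most $e^{-cN}$. Their constant $c$ is not identified and depends on
the Lipschitz constant. Sellke \cite{Sel25} extended hardness in pure models to constant-degree
polynomials, with success probability $o(1)$. In the continuous random energy model, Addario-Berry and
Maillard \cite{AM19} proved that exponentially many queries are needed past the corresponding threshold.
We are not aware of an earlier sharp exponent in the hard phase of a $p$-spin model.

Order parameters bounded below by a constant also govern the upper tail of the free energy and of the
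ground state energy \cite{Tal07,LFL23,CGKLM26}; see \cite[Section 5]{HS23} for the spherical 1RSB case.
There they remain monotone. Theorem~\ref{thm:annealed} is an algorithmic counterpart of those formulas. In
physics, pairs of nearby critical points were counted in \cite{RBC19}, and exponentially rare dynamical
transitions were studied in \cite{Riz21}.

Several of our tools are borrowed. The band models come from \cite{Sub18,HS23}. Repeatedly stepping along
the gradient into an orthogonal band appears in \cite{HS23b}, and is analyzed by Gaussian conditioning as
in \cite{Bol14}. Planting goes back to \cite{AC08}. Our flow is found by solving a linearized transport
equation, as is done for matrix models in \cite{BFG15}, and is controlled by Yau's relative entropy method
\cite{Yau91}.

\section{Proof Outline and Preliminaries}

\subsection{Proof Outline}

\paragraph{A Supermartingale}
Expand the output in the orthonormal basis generated by the queries. Along the partial sums we track the
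energy, plus a multiple of the squared norm of the unexplored part of the gradient. If $B\in\sB_\lambda$,
the exponential of this quantity is a supermartingale after normalization. A simple gradient recursion
nearly saturates the resulting bound. This gives Theorem~\ref{thm:annealed} in Section~\ref{sec:annealed}.

\paragraph{Moving the Luck into the Seed}
In a pure model, the optimal $B$ suggests the following strategy. Find a point $x$ of energy $\ALG$ and
shrink it to $\sqrt q\,x$. Then hope that the orthogonal band there contains a planted direction, just
strong enough for the gradient recursion to find. This has probability $e^{-\kappa_qN}$. We must show that
an instance conditioned on this event is close to a typical instance.

There are two steps. Section~\ref{sec:planting} treats the case where $x$ is distributed as a typical
critical point of energy $\ALG$. The conditioned instance then has two planted critical points, and its
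law has a symmetric description. We remove the lower point first and the higher point second, and neither
removal is visible if $E\le\OPT$. This uses the topologically trivial and replica-symmetric models, two of
the fundamental types in \cite{HS23}. Section~\ref{sec:flow} constructs an algorithm whose output $x$ has
the required distribution. Section~\ref{sec:algorithm} combines the two steps.

\subsection{Conventions and Concentration Estimates}

A \textbf{mixture} is a polynomial $\xi$ with nonnegative coefficients. For a Euclidean space of dimension
$N-O(1)$, let $\sH$ be the Hilbert space of polynomials on it with reproducing kernel $\xi(\la x,y\ra)$. A
\textbf{$\xi$-Hamiltonian} is a centered Gaussian element of $\sH$ with covariance $I/N$. Tilting its law
by $e^{N\la f,h\ra_\sH}$ shifts it by $f$. The band mixture at squared radius $q$ is
\[
  \xi_q(r)=\xi(q+r)-\xi(q)-\xi'(q)r.
\]
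We write $h^{[u]}$ for a Hamiltonian conditioned on $\nabla h(u)=0$. If $u$ is random, it is drawn first.

For random elements of $\sH$ or $\sH\times\R^N$, let $\dd(X,Y)$ be the infimum of
$\E\min(1,\|X-Y\|)$ over couplings. Write $X\approx Y$ if $\dd(X,Y)\to0$ as $N\to\infty$. Imposing or
dropping $O(1)$ homogeneous linear conditions on a Hamiltonian does not change it up to $\approx$.
Talagrand's inequality \cite{Tal96} states that if $\mu'$ is Gaussian with covariance at most $I/N$, then
\begin{equation}\label{eq:T2}
  \dd(\mu,\mu')\le\sqrt{2\,\KL(\mu\,|\,\mu')/N}.
\end{equation}
Let $\msc$ be the semicircle law on $[-2,2]$.

\begin{proposition}\label{prop:regular}
Fix a mixture $\xi$ and a ball around the origin.
\begin{enumerate}[label=(\roman*)]
\item For each $K$ there is $C$ such that, with probability $1-e^{-KN}$, the function $h$ and all its
derivative tensors have operator norm at most $C$ on the ball.
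\item With probability $1-o(1)$, uniformly over $x$ in the ball, the empirical spectral distribution of
$\nabla^2h(x)$ is within $o(1)$ of $\msc$ dilated by $\xi''(|x|^2)^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from \cite[Proposition 2.12]{HS23} and the Borell--TIS inequality. For fixed $x$, the
Hessian restricted to $x^\perp$ is a scaled GOE matrix, whose spectral distribution concentrates at speed
$N^2$. A union bound over a net, together with (i), gives (ii), as in \cite{Sub21}.
\end{proof}

\subsection{Adaptive Exploration}

Suppose $\xi(0)=\xi'(0)=0$. Let $e_1,\dots,e_n$ be orthonormal, let $V_k$ be the span of the first $k$,
and let $P_k^\perp$ project onto $V_k^\perp$. Assume that $e_{k+1}$ is measurable with respect to the
$\sigma$-field $\mathcal F_k$ generated by the seed, by $e_1,\dots,e_k$, and by $\nabla h|_{V_k}$. For
deterministic $c_1,\dots,c_n$, define
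\[
  m_k=\sum_{i\le k}c_ie_i,\quad q_k=|m_k|^2,\quad z_k=P_k^\perp\nabla h(m_k),\quad
  \Delta_k=c_k^2,\quad D_k=\xi'(q_k)-\xi'(q_{k-1}),\quad Z_k=\xi_{q_{k-1}}(\Delta_k).
\]

\begin{lemma}\label{lem:fresh}
For $\mathcal F_k$-measurable $m\in V_k$, the function $y\mapsto h(m+y)-h(m)-\la\nabla h(m),y\ra$ is a
$\xi_{|m|^2}$-Hamiltonian on $V_k^\perp$, conditionally on $\mathcal F_k$. Consequently
\begin{equation}\label{eq:step}
  h(m_k)=h(m_{k-1})+c_k\la z_{k-1},e_k\ra+X_k,\qquad z_k=P_k^\perp z_{k-1}+w_k,
\end{equation}
where $X_k\sim\mathcal N(0,Z_k/N)$ and $w_k\sim\mathcal N(0,D_kP_k^\perp/N)$ are independent given
$\mathcal F_{k-1}$.
\end{lemma}

\begin{proof}
Knowing $\nabla h|_{V_k}$ amounts to knowing the orthogonal projection of $h$ onto the polynomials of
degree at most one in $V_k^\perp$. These subspaces of $\sH$ increase with $k$ and are predictable. By
induction, the complementary projection has its original Gaussian law given $\mathcal F_k$. This proves
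the first claim. For the second, apply it at $m_{k-1}$, and take the value and the tangential gradient at
$y=c_ke_k$.
\end{proof}

The \textbf{gradient recursion} with squared radii $0=q_0<q_1<\dots<q_n$ takes $c_k=\sqrt{\Delta_k}$,
chooses $e_1$ uniformly at random, and sets $e_{k+1}=z_k/|z_k|$. Then $P_k^\perp z_{k-1}=0$, so $z_k=w_k$.

\section{The Variational Formula: Proof of Theorem~\ref{thm:annealed}}\label{sec:annealed}

\begin{proposition}\label{prop:super}
In the setting of Lemma~\ref{lem:fresh}, if $q_n=1$ and $\lambda>0$, then
$\E\,e^{\lambda Nh(m_n)}\le e^{N\Lambda(\lambda)}$.
\end{proposition}

\begin{proposition}\label{prop:attain}
For $\lambda>0$, the supremum of $\lim_N\frac1N\log\E\,e^{\lambda Nh(m_n)}$ over gradient recursions with
$q_n=1$ equals $\Lambda(\lambda)$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:super}]
Take $B\in\sB_\lambda$. After adding a small constant we may assume $B(0)>0$. Write $B_k=B(q_k)$,
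$I_k=(q_{k-1},q_k]$ and
\[
  \Psi_k=h(m_k)+\frac{|z_k|^2}{2B_k}.
\]
Since $B_k-\lambda D_k\ge B_{k-1}>0$, Gaussian integration in \eqref{eq:step} gives
\[
  \frac1{\lambda N}\log\E\big[e^{\lambda N\Psi_k}\,\big|\,\mathcal F_{k-1}\big]
  \le h(m_{k-1})+c_k\la z_{k-1},e_k\ra+\frac{|P_k^\perp z_{k-1}|^2}{2B_{k-1}}
  +\frac{\lambda Z_k}2+\frac1{2\lambda}\log\frac{B_k}{B_k-\lambda D_k}.
\]
By the AM--GM inequality, the first three terms sum to at most $\Psi_{k-1}+\Delta_kB_{k-1}/2$. On $I_k$,
\[
  B_{k-1}+\lambda\big(\xi'(q)-\xi'(q_{k-1})\big)\le B(q)\le B_k-\lambda\big(\xi'(q_k)-\xi'(q)\big).
\]
Integrating these two inequalities yields
\[
  \Delta_kB_{k-1}+\lambda Z_k\le\int_{I_k}B,\qquad
  \frac1\lambda\log\frac{B_k}{B_k-\lambda D_k}\le\int_{I_k}\frac{\xi''}B.
\]
As $\Psi_0=0$ and $h(m_n)\le\Psi_n$, iteration gives $\E\,e^{\lambda Nh(m_n)}\le e^{\lambda N\cP(B)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}]
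For the gradient recursion, $h(m_n)=\sum_{k\le n}X_k+\sum_{k<n}\sqrt{\Delta_{k+1}}\,|w_k|$ is a sum of
independent Gaussian and $\chi$ variables. The limit in the statement is therefore
\begin{equation}\label{eq:rate}
  \sum_{k=1}^n\frac{\lambda^2Z_k}2+\sum_{k=1}^{n-1}J\big(\lambda\sqrt{\Delta_{k+1}D_k}\big),\qquad
  J(a)=\sup_{r>0}\Big\{ar-\frac{r^2-1}2+\log r\Big\}.
\end{equation}
By Proposition~\ref{prop:super}, it suffices to make \eqref{eq:rate} approach $\Lambda(\lambda)$.

Write $B(q)=\lambda\xi'(q)+\nu([0,q])$ for a finite measure $\nu$. Capping $\nu([0,q])$ at
$\sqrt{\xi''(1)}$ does not increase $\cP$, so a minimizer exists by Helly's theorem and Fatou's lemma. For
this minimizer put
\[
  T(q)=1-\int_q^1\frac{\xi''}{B^2}.
\]
Adding a small atom to $\nu$ at $q$ shows that $T(q)\ge q$ on $[0,1]$. In particular $T$ is continuous and
strictly increasing. Rescaling $\nu$ shows that $\int(T(q)-q)\,\nu(\mathrm dq)=0$, so $T(q)=q$ on the
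support of $\nu$. That support contains $0$, since otherwise $\int\xi''/B$ diverges at $0$.

Let $q_{k+1}=\min(1,T(q_k)+\eps)$, and stop at the first $n$ with $q_n=1$. Then $q_1=\eps$, and
\[
  \Delta_{k+1}=\int_{I_k}\frac{\xi''}{B^2}\qquad(1\le k\le n-2).
\]
Suppose $I_k$ contains a fixed point $q_*$ of $T$. Then $q_k\le q_*+\eps$ and
$T(q_{k-1})\ge T(q_*)-\eps$. Since $T$ and its inverse are uniformly continuous, $I_k$ and its neighbors
have length $o_\eps(1)$, uniformly in $k$. This applies when $\nu(I_k)>0$, and also when $k=n$.

Let $1\le k\le n-2$. If $\nu(I_k)=0$, then $B_{k-1}>0$ and $\Delta_{k+1}=D_k/(B_{k-1}B_k)$. Choosing
$r=\sqrt{B_k/B_{k-1}}$ gives
\begin{equation}\label{eq:J}
  \frac1\lambda J\big(\lambda\sqrt{\Delta_{k+1}D_k}\big)\ge\frac12\Delta_{k+1}B_k+\frac12\int_{I_k}\frac{\xi''}B.
\end{equation}
If $\nu(I_k)>0$, use $J(a)\ge a$ and
$\sqrt{\Delta_{k+1}D_k}\ge\int_{I_k}\xi''/B\ge\Delta_{k+1}B_{k-1}$. These give \eqref{eq:J} up to an error
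$\frac12\Delta_{k+1}(B_k-B_{k-1})$. Finally, for every $k$,
\[
  \Delta_kB_{k-1}+\lambda Z_k\ge\int_{I_k}B-\Delta_k\,\nu(I_k).
\]
Summing, \eqref{eq:rate} is at least $\lambda\cP(B)-o_\eps(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:annealed}]
By Proposition~\ref{prop:attain}, $\Lambda$ is convex. Also
$\Lambda(\lambda)=\frac12\inf_{B\in\sB_1}\int(\lambda^2B+\xi''/B)$ is a concave function of $\lambda^2$.
Hence $\Lambda$ is continuously differentiable. We have $\cP\ge\ALG$, and testing
$B=\sqrt{\xi''}+\lambda\xi'$ gives $\Lambda(\lambda)/\lambda\to\ALG$ as $\lambda\to0$. Moreover
$\Lambda(\lambda)\ge\lambda^2\xi(1)/2$. So there is $\lambda>0$ with $\Lambda'(\lambda)=E$, and
$\kappa(E)=\lambda E-\Lambda(\lambda)>0$.

For (i), treat the output as one more query. Apply Gram--Schmidt to the queries, inserting an arbitrary
new direction when a query lies in the current span. This produces $e_1,\dots,e_n$ as in
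Lemma~\ref{lem:fresh}, with $n=n_N+1$ and $x_{\rm out}\in V_n$. Take an $\eps$-net of unit coefficient
vectors $(c_1,\dots,c_n)$. By Propositions~\ref{prop:regular}(i) and~\ref{prop:super},
\[
  \P[h(x_{\rm out})\ge E]\le e^{-KN}+(3/\eps)^n\,e^{N(\Lambda(\lambda)-\lambda(E-C\eps))}.
\]
Choose $K>\kappa(E)$ and then $\eps$ small.

For (ii), fix $\eps>0$ and choose $0<s<\min(1,\lambda)$ with
$\Lambda(\lambda\pm s)\le\Lambda(\lambda)\pm sE+s\eps/2$. By Proposition~\ref{prop:super} at
$\lambda\pm s$, the event $|h(m_n)-E|>\eps$ contributes at most $2e^{N(\Lambda(\lambda)-s\eps/2)}$ to
$\E\,e^{\lambda Nh(m_n)}$. Take a recursion for which \eqref{eq:rate} is at least
$\Lambda(\lambda)-s\eps/4$. Then
$\P[|h(m_n)-E|\le\eps]\ge e^{-N(\kappa(E)+\lambda\eps+\eps)}$ for large $N$.
\end{proof}

\section{Planting Critical Points}\label{sec:planting}

From now on $\xi(t)=t^p$ with $p\ge3$, and $q\in(0,1)$ is fixed. Put $\rho=\sqrt q$, $d=1-q$ and
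$\zeta=\xi_q$. With $\chi_1,\chi_2$ from \eqref{eq:chi} and $\{i,j\}=\{1,2\}$, let
\begin{equation}\label{eq:omega}
  \omega_j=\frac{\chi_i\rho^{2-p}-\chi_j}d,\qquad S_j=d+\frac{\chi_j}{\omega_j}.
\end{equation}
Both $\omega_j$ are positive, because $\chi_2<\chi_1<\chi_2\rho^{2-p}$. For a unit vector $x$ and
$\sigma\perp x$, define
\[
  \Gamma_{x,\sigma}=\la\rho x+\sigma,\cdot\ra^p-\la\rho x,\cdot\ra^p-p\la\rho x,\cdot\ra^{p-1}\la\sigma,\cdot\ra.
\]
This element of $\sH$ represents the functional $h\mapsto h(\rho x+\sigma)-h(\rho x)-\la\nabla h(\rho x),\sigma\ra$.
The goal of this section is the following statement.

\begin{proposition}\label{prop:quiet}
Let $x$ be a uniform unit vector, and let $\sigma$ be uniform in $x^\perp$ subject to $|\sigma|^2=S_2$. If
$E_q\le\OPT$, then
\[
  h^{[x]}+\ALG\,\la x,\cdot\ra^p+\omega_2\Gamma_{x,\sigma}\;\approx\;h.
\]
\end{proposition}

\subsection{One Planted Point}

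In this subsection only, $\zeta$ is any mixture of degree at least $3$ with $\zeta(0)=\zeta'(0)=0$, the
number $d$ is arbitrary, and $h$ is a $\zeta$-Hamiltonian. Given $\omega,S>0$ and a uniform $\sigma$ with
$|\sigma|^2=S$, let
\begin{equation}\label{eq:g}
  h^\pl=h+\omega\zeta(\la\sigma,\cdot\ra),\qquad
  g(r)=\omega^2\zeta(r)+\frac rS+\log\Big(1-\frac rS\Big)\quad(0\le r<S).
\end{equation}
The law of $h^\pl$ has density $L(h)=\E_\sigma\exp\big(N\omega h(\sigma)-N\omega^2\zeta(S)/2\big)$ with
respect to that of $h$.

\begin{lemma}\label{lem:RS}
We have $\frac1N\log L(h^\pl)\le\frac12\max g+o_\P(1)$. If $g\le0$, then $h^\pl\approx h$.
\end{lemma}

\begin{proof}
The density $L$ is the partition function of the mixture $\phi(s)=\omega^2\zeta(Ss)$ divided by its mean.
In the planted model, the replica-symmetric interpolation bound shows that the free energy at normalized
overlap $s$ with $\sigma$ is at most
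\[
  \tfrac12\big\{\phi(1)+\phi(|s|)+|s|+\log(1-|s|)\big\}+o_\P(1).
\]
This is the computation in the proof of \cite[Lemma 3.3]{HS23}, which does not use replica symmetry of
$\phi$. Discretizing $s$ with Proposition~\ref{prop:regular}(i) gives the first claim.

If $g\le0$, the limiting free energy of $\phi$ is $\phi(1)/2$; see \cite{Tal06,Che13} or
\cite[Theorem 1.1 and Lemma 1.2]{HS23}. Thus $\KL(h\,|\,h^\pl)=-\E\log L(h)=o(N)$. Now $h^\pl$ is an
$O(1)$-Lipschitz function of $(h,\sigma)$, so its $1$-Lipschitz functions are sub-Gaussian with variance
proxy $C/N$. By Kantorovich duality and the entropy inequality,
$\dd(h,h^\pl)^2\le2C\,\KL(h\,|\,h^\pl)/N\to0$.
\end{proof}

The next lemma says that in a topologically trivial model, planting the maximizer changes nothing.

\begin{lemma}\label{lem:trivial}
Let $f$ be a $\phi$-Hamiltonian, where $\phi$ is a mixture of degree at least $3$. Suppose that $s>0$ and
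$\phi'(s)\ge s\phi''(s)$. Let $\chi=\sqrt{s/\phi'(s)}$, and let $z$ be uniform with $|z|^2=s$. Then
\[
  f\approx f^{[z]}+\frac\chi s\la z,\cdot\ra\,\phi'(\la z,\cdot\ra).
\]
\end{lemma}

\begin{proof}
The hypothesis holds strictly at every smaller $s$. The right side is continuous in $s$ for $\dd$,
uniformly in $N$. Indeed, for each of $N-O(1)$ orthonormal $e\perp z$, the conditioning removes the
direction $\la e,\cdot\ra\phi'(\la z,\cdot\ra)$. These directions lie in mutually orthogonal subspaces, and
rotate with $s$ at a speed independent of $N$. So we may assume strict inequality, and rescale to $s=1$.

For $r$ near $1$, the maximum of $f$ on the sphere of radius $r$ tends in probability to
$M(r)=r\sqrt{\phi'(r^2)}$ \cite[Theorem 1.1]{BCNS22}. Let $z_*$ be the maximizer on the unit sphere, and
let $R=\la\nabla f(z_*),z_*\ra$. Compare $f((1\pm\eps)z_*)$ with $M(1\pm\eps)$, using
Proposition~\ref{prop:regular}(i). This shows that
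\[
  R\to R_*:=M'(1)=\chi^{-1}+\chi\phi''(1).
\]
Let $\mathcal D$ be the absolute determinant of the Riemannian Hessian at $z_*$. By
Proposition~\ref{prop:regular},
\[
  \frac1N\log\mathcal D\le\int\log\big|R_*-\sqrt{\phi''(1)}\,r\big|\,\msc(\mathrm dr)+o_\P(1)
  =-\log\chi+\frac{\chi^2\phi''(1)}2+o_\P(1).
\]
Let $\mu$ be the law of $(f,z_*)$, conditioned on a rotation-invariant event of probability $1-o(1)$ on
which the last two displays hold with deterministic errors $o(1)$.

Let $\mu_0$ be the law of $(f,z)$ with $z$ uniform and $f$ conditioned to have zero tangential gradient at
$z$. The area of the sphere times the density of that gradient at $0$ is $(e\chi^2)^{N/2}e^{o(N)}$. The
Kac--Rice formula therefore gives
\[
  \mu\le e^{N\beta/2+o(N)}\,\mathbf 1\{R=R_*+o(1)\}\,\mu_0,\qquad\beta=1+\chi^2\phi''(1)=\chi R_*.
\]
Let $\mu_1$ be $\mu_0$ shifted by $F=\chi\la z,\cdot\ra\phi'(\la z,\cdot\ra)$. The polynomial $F$
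represents the functional $\chi R$, has zero tangential gradient at $z$, and satisfies $\|F\|^2=\beta$. So
$\mathrm d\mu_0/\mathrm d\mu_1=e^{-N\chi R+N\beta/2}$, and hence $\mu\le e^{o(N)}\mu_1$. Under both
measures $z$ is uniform. Applying \eqref{eq:T2} conditionally on $z$ finishes the proof.
\end{proof}

Given $d,\omega,\chi>0$, set $S=d+\chi/\omega$. For $|u|^2=d$ let
\begin{equation}\label{eq:Fu}
  F_u=\omega\,\zeta(\la u,\cdot\ra)+\frac\chi d\la u,\cdot\ra\,\zeta'(\la u,\cdot\ra).
\end{equation}
Differentiating \eqref{eq:g} shows that
\begin{equation}\label{eq:gprime}
  g'(d)=0\iff\omega\chi S\zeta'(d)=d,\qquad\qquad g''(d)=\omega^2\big(\zeta''(d)-\chi^{-2}\big).
\end{equation}

\begin{lemma}\label{lem:exchange}
Suppose $g'(d)=0$ and $g\le g(d)$ on $[d,S)$. If $u$ is uniform with $|u|^2=d$, then
$h^\pl\approx h^{[u]}+F_u$.
\end{lemma}

\begin{proof}
Let $t=d/S$ and $s=d(1-t)$. By \eqref{eq:gprime}, $s=\chi^2\zeta'(d)$ and $\chi^2\zeta''(d)\le1$. Given
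$\sigma$, the function $y\mapsto h(t\sigma+y)$ on $\sigma^\perp$ is a Hamiltonian with mixture
$\phi(r)=\zeta(td+r)$. Its Hilbert space embeds isometrically in $\sH$. Since
$\phi'(s)=\zeta'(d)\ge s\zeta''(d)=s\phi''(s)$, we may apply Lemma~\ref{lem:trivial} in this subspace,
leaving the orthogonal component of $h$ unchanged. With $u=t\sigma+z$, we obtain
\[
  h^\pl\approx h^{[u]}+\omega\zeta(\la\sigma,\cdot\ra)+\frac\chi s\la z,\cdot\ra\zeta'(\la u,\cdot\ra).
\]
Now condition on $u$ instead. As $|u|^2=\la u,\sigma\ra=d$, the vector $\tau=\sigma-u$ is uniform in
$u^\perp$ subject to $|\tau|^2=S-d$. Also $\frac\chi sz=\frac\chi du-\omega\tau$. So the right side equals
\[
  h^{[u]}+F_u+\omega\Big\{\zeta(\la u+\tau,\cdot\ra)-\zeta(\la u,\cdot\ra)-\la\tau,\cdot\ra\zeta'(\la u,\cdot\ra)\Big\}.
\]
The last term plants $\tau$ in the band model at $u$. That model is a $\zeta_d$-Hamiltonian independent of
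$\nabla h(u)$. Its function \eqref{eq:g} is
\[
  \omega^2\zeta_d(r)+\frac r{S-d}+\log\Big(1-\frac r{S-d}\Big)=g(d+r)-g(d)-rg'(d)\le0.
\]
By Lemma~\ref{lem:RS}, the last term can be dropped.
\end{proof}

\subsection{Two Planted Points}

We return to $\zeta=\xi_q$ and $d=1-q$. Let $g_j$ be the function \eqref{eq:g} with parameters
$\omega_j,S_j$. Note that \eqref{eq:chi} and \eqref{eq:omega} give
\begin{equation}\label{eq:sym}
  p\chi_1\chi_2\,\rho^{2-p}(1-q^{p-1})=d,\qquad
  \omega_jS_j=\chi_i\rho^{2-p},\qquad\omega_2S_2=\xi''(q)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:shape}
We have $g_1'(d)=g_2'(d)=0$, and $g_1$ is non-increasing. The derivative $g_2'$ is positive on $(0,d)$ and
negative on $(d,S_2)$, and $g_2(d)=2\kappa_q$. Finally, $\omega_2\le\xi'''(q)/(2\xi''(q)^{3/2})$.
\end{lemma}

\begin{proof}
Since $\zeta'(d)=p(1-q^{p-1})$, the first claim follows from \eqref{eq:gprime} and \eqref{eq:sym}. For
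$r>0$, the derivative $g_j'(r)$ has the sign of
\[
  G_j(r)=\omega_j^2S_j(S_j-r)-\frac r{\zeta'(r)}.
\]
We check that $G_j$ is strictly concave. The ratio $\zeta'(r)/r$ is proportional to
$\psi(y)=\sum_{k=0}^{p-2}y^k$, where $y=1+r/q\ge1$. Let $k$ be random with weights proportional to $y^k$.
Then $\E k\ge(p-2)/2$, so $\E\,k(k-1)\le(p-3)\E k<2(\E k)^2$. This says that $\psi\psi''<2(\psi')^2$,
which means that $1/\psi$ is strictly convex.

As $\zeta''(d)=\chi_1^{-2}$, we have $g_1''(d)=0$. Thus $G_1$ has a double zero at $d$, and $G_1\le0$. By
the last identity in \eqref{eq:sym}, $G_2$ vanishes at $0$ as well as at $d$, which gives the signs of
$g_2'$. It also gives $G_2'(0)\ge0$, which is the bound on $\omega_2$. Lastly $d/S_2=t_q$ and
$\omega_2=t_q/(d\sqrt{\xi''(q)})$, so $g_2(d)=2\kappa_q$.
\end{proof}

Let $x_1,x_2$ be a uniformly random pair of unit vectors with $\la x_1,x_2\ra=\rho$. Let $x_1^*,x_2^*$ be
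the dual basis of their span, and define
\[
  F=\sum_{i=1}^2\Big(\omega_i\la x_i,\cdot\ra^p+p\chi_i\la x_i,\cdot\ra^{p-1}\la x_i^*,\cdot\ra\Big).
\]
Fix $\{i,j\}=\{1,2\}$ and put $u=x_j-\rho x_i$, so that $|u|^2=d$ and $x_j^*=u/d$. By \eqref{eq:omega} and
\eqref{eq:sym},
\begin{equation}\label{eq:Fcrit}
  \la\nabla F(x_i),u\ra=p\big((\omega_jd+\chi_j)\rho^{p-1}-\chi_i\rho\big)=0,\qquad
  F(x_i)=\omega_i+\omega_j\rho^p+p\chi_i=\frac1{p\chi_i}+(p-1)\chi_i.
\end{equation}
So both points are critical for $F$ on the sphere, with $F(x_1)=\ALG$ and $F(x_2)=E_q$. Only the $j$-th
summand of $F$ has terms of degree two or more in $x_i^\perp$. Hence for $y\perp x_i$,
\begin{equation}\label{eq:Fband}
  F(\rho x_i+y)=\rho^pF(x_i)+F_u(y),
\end{equation}
where $F_u$ is \eqref{eq:Fu} with parameters $\omega_j,\chi_j$. Taking $i=1$ and $y=u$ gives
\begin{equation}\label{eq:energy}
  E_q=\rho^p\ALG+\omega_2\zeta(d)+\chi_2\zeta'(d).
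\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:quiet}]
Let $\Xi$ be the sum of $F$ and a $\xi$-Hamiltonian conditioned to have zero gradient at both $x_1$ and
$x_2$. We describe $\Xi$ from each of the two points.

The forms with zero gradient at $x_i$ are those of degree at least two in $x_i^\perp$. The map
$f\mapsto f(\rho x_i+\cdot)$ takes them isometrically onto the Hilbert space of $\zeta$ on $x_i^\perp$.
Under this map $h^{[x_i]}$ becomes a $\zeta$-Hamiltonian $\tilde h$. By \eqref{eq:Fband},
$\Xi-F(x_i)\la x_i,\cdot\ra^p$ becomes $\tilde h^{[u]}+F_u$, up to one linear condition. By
Lemmas~\ref{lem:exchange} and~\ref{lem:shape}, this is $\approx\tilde h^\pl$ with parameters
$\omega_j,S_j$.

Take $i=1$. The planted term corresponds to $\omega_2\Gamma_{x_1,\sigma}$, so
\[
  \Xi\approx h^{[x_1]}+\ALG\,\la x_1,\cdot\ra^p+\omega_2\Gamma_{x_1,\sigma}.
\]
Take $i=2$. Since $g_1\le0$, Lemma~\ref{lem:RS} removes the planted term, so
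\[
  \Xi\approx h^{[x_2]}+E_q\la x_2,\cdot\ra^p.
\]
It remains to remove $x_2$. We use Lemma~\ref{lem:exchange} for the mixture $r^p$, with $d=1$,
$\chi=\chi_2$ and $\omega=\frac1{p\chi_2}-\chi_2>0$. Then \eqref{eq:Fu} equals $E_q\la u,\cdot\ra^p$. By
\eqref{eq:gprime}, $g'(1)=0$ and $g''(1)<0$. The sign of $g'$ is that of the strictly concave function
$\omega^2S(S-r)-r^{2-p}/p$. So $g$ first decreases, then increases up to $r=1$, and then decreases. Put
$z=1/(p\chi_2^2)-1>p-2$. A direct computation gives
\[
  E_q=\frac{p+z}{\sqrt{p(1+z)}},\qquad g(1)=\frac{z^2}{1+z}\Big(\frac1p-\upsilon(z)\Big),\qquad
  \upsilon(z)=\frac{(1+z)\log(1+z)}{z^2}-\frac1z.
\]
The first expression increases for $z\ge p-2$, while $\upsilon$ decreases. By
\cite[Lemmas 3.5 and 3.6]{HS23}, the first expression equals $\OPT$ at the solution $z_0\ge p-2$ of
$\upsilon(z_0)=1/p$. So $E_q\le\OPT$ implies $g(1)\le0$, and hence $g\le0$. Lemmas~\ref{lem:exchange}
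and~\ref{lem:RS} now give $\Xi\approx h$.
\end{proof}

\section{Reaching a Typical Threshold State via a Flow}\label{sec:flow}

Proposition~\ref{prop:quiet} requires a specific joint law of the Hamiltonian and the point $x$. Knowing
that an algorithm reaches energy $\ALG$ does not tell us that it has this law. We construct one that does.

\begin{proposition}\label{prop:sample}
For each $\delta>0$ there is an algorithm with $O_\delta(1)$ queries and $O_\delta(N)$ further operations
whose output $x$ has the following properties. With probability $1-o(1)$ we have $h(x)\ge\ALG-\delta$. For
a uniform unit vector $x'$ and large $N$,
\[
  \dd\Big((h,x),\ \big(h^{[x']}+\ALG\,\la x',\cdot\ra^p,\ x'\big)\Big)\le\delta.
\]
\end{proposition}

\subsection{Vector Fields Built from the Hessian}

Write $\bp=p-1$. For a unit vector $x$, let $\Pi$ project onto $x^\perp$, and set
\[
  A=\frac{\nabla^2h(x)}{\sqrt{p\bp}},\qquad\hat a=\la x,Ax\ra=\sqrt{p\bp}\,h(x),\qquad
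  z=\Pi Ax=\sqrt{\bp/p}\;\Pi\nabla h(x),\qquad W=\Pi A\Pi.
\]
For fixed $x$ the last three are independent. We have $\hat a\sim\mathcal N(0,p\bp/N)$ and
$z\sim\mathcal N(0,\bp\,\Pi/N)$, while $W$ is a GOE matrix on $x^\perp$ with limiting spectrum $\msc$. In a
tangent direction $u$,
\begin{equation}\label{eq:derivs}
  \partial_u\hat a=p\la z,u\ra,\qquad\Pi\,\partial_uz=(\bp W-\hat a)u,\qquad
  \Pi(\partial_uW)\Pi=\Pi(\partial_uA)\Pi-uz^\top-zu^\top.
\end{equation}
Let $K_N$ be a rotation-invariant event for $h$, of probability $1-o(1)$, on which both parts of
Proposition~\ref{prop:regular} hold in the ball of radius $2$.

\begin{lemma}\label{lem:div}
Let $\phi$ be a smooth compactly supported function, $v(x)=\phi(W)z$, and
$\phi^\sharp(s)=\int\frac{\phi(s)-\phi(r)}{s-r}\msc(\mathrm dr)$. On $K_N$, the divergence of $v$ on the
sphere satisfies
\[
  \frac1N\dv v=\int(\bp r-\hat a)\phi(r)\,\msc(\mathrm dr)-\la z,\phi^\sharp(W)z\ra+o(1).
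\]
The error is uniform in $x$, and in $\phi$ over compact subsets of $C^2$.
\end{lemma}

\begin{proof}
For symmetric matrices of bounded norm, Fourier inversion shows that $W\mapsto\phi(W)$ is
$C\|\phi\|_{C^2}$-Lipschitz in operator norm. So both sides are continuous in $\phi\in C^2([-C,C])$,
uniformly in $N$, and it suffices to treat $\phi(s)=s^k$. Summing \eqref{eq:derivs} over an orthonormal
basis of $x^\perp$, and using the symmetry of $\nabla^3h$, we get
\[
  \dv v=\tr\big(W^k(\bp W-\hat a)\big)
  +\sum_{i+j=k-1}\Big\{\tr\big(W^i\,\partial_{W^jz}A\big)-\tr(W^i)\la z,W^jz\ra\Big\}+O(1).
\]
The first and last terms give the claimed formula. For the middle one, let $y\perp x$ be bounded. Since
$A-W$ has bounded rank and norm,
\[
  \tfrac1N\tr(W^i\partial_yA)=\tfrac1{i+1}\,\partial_y\big(\tfrac1N\tr A^{i+1}\big)+O(1/N).
\]
On $K_N$ the function $\frac1N\tr A^{i+1}$ is uniformly within $o(1)$ of a smooth radial function near the
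sphere, and has bounded second derivatives. Its tangential derivatives are therefore uniformly $o(1)$.
\end{proof}

\subsection{An Exact Transport}

For $\theta\in[0,1)$ put $a=2\bp\theta$ and $b=\bp(1-\theta^2)$. Let $\pi_\theta$ be the law of $(h,x)$ in
which $x$ is uniform, $\hat a\sim\mathcal N(a,p\bp/N)$ and $z\sim\mathcal N(0,b\,\Pi/N)$, while the rest of
$h$ keeps its law. Its density with respect to $\pi_0$ is $e^{NU_\theta}$, where
\[
  U_\theta=\frac{a\hat a-a^2/2}{p\bp}-\frac12\Big(\frac1b-\frac1\bp\Big)|z|^2-\frac{N-1}{2N}\log\frac b\bp.
\]
We seek a vector field that transports $\pi_0$ along this family. Let $\mathsf u_k$ be the orthonormal
polynomials of $\msc$, with $\mathsf u_{-1}=0$. They satisfy
\[
  s\,\mathsf u_k=\mathsf u_{k+1}+\mathsf u_{k-1},\qquad\mathsf u_k^\sharp=\mathsf u_{k-1},\qquad
  \sum_k\theta^k\mathsf u_k(s)=R_\theta(s):=\frac1{1-\theta s+\theta^2}.
\]
With dots denoting $\theta$-derivatives, define $c_0,c_1$ and $\phi_\theta$ by
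\begin{equation}\label{eq:c}
  \dot a=pb\,c_0,\qquad\dot b=2b(\bp c_1-ac_0),\qquad
  \phi_\theta=c_0R_\theta+(c_1-\theta c_0)\,\partial_\theta R_\theta.
\end{equation}
Then $\phi_\theta=\sum_kc_k\mathsf u_k$, where $c_{k+1}=2\theta c_k-\theta^2c_{k-1}$ for $k\ge1$. Comparing
coefficients gives the key identity
\begin{equation}\label{eq:master}
  \big(a-(\bp-b)s\big)\phi_\theta(s)-b\,\phi_\theta^\sharp(s)=ac_0-\bp c_1.
\end{equation}
Fix $\theta_1<1$. By analyticity, \eqref{eq:master} holds on a compact interval $I$ containing $[-2,2]$ in
its interior, for all $\theta\le\theta_1$. Multiply $\phi_\theta$ by a smooth cutoff that equals $1$ on $I$
and is supported away from the poles. This preserves \eqref{eq:master} on $I$.

Condition $h$ on $K_N$ and take $x_0$ uniform. Solve
\begin{equation}\label{eq:flow}
  \dot x_\theta=v_\theta(x_\theta),\qquad v_\theta=\phi_\theta(W)z,
\end{equation}
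and let $\mu_\theta$ be the law of $(h,x_\theta)$.

\begin{proposition}\label{prop:entropy}
We have $\KL(\mu_{\theta_1}\,|\,\pi_{\theta_1})=o(N)$.
\end{proposition}

\begin{proof}
Let $\mathcal H(\theta)=\frac1N\KL(\mu_\theta\,|\,\pi_\theta)$, so that $\mathcal H(0)=o(1)$. Liouville's
formula gives
\[
  \mathcal H'(\theta)=-\E_{\mu_\theta}\Big[\dot U_\theta+\partial_{v_\theta}U_\theta+\tfrac1N\dv v_\theta\Big].
\]
Write $\alpha=\hat a-a$ and $Y=\la z,\phi_\theta(W)z\ra$. By \eqref{eq:derivs}, \eqref{eq:c} and
Lemma~\ref{lem:div}, up to errors $o(1)$ on $K_N$,
\begin{align*}
  \dot U_\theta&=\frac{bc_0}\bp\,\alpha+(\bp c_1-ac_0)\Big(\frac{|z|^2}b-1\Big),\\
  \partial_{v_\theta}U_\theta&=\frac1b\big\la z,\big(a-(\bp-b)W\big)\phi_\theta(W)z\big\ra
    +\Big(\frac1b-\frac1\bp\Big)\alpha Y,\\
  \tfrac1N\dv v_\theta&=\bp c_1-ac_0-\alpha c_0-\la z,\phi_\theta^\sharp(W)z\ra.
\end{align*}
Let $\Pi_{\rm out}$ be the spectral projection of $W$ onto $\R\setminus I$. By \eqref{eq:master}, the
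first-order terms cancel and the three lines sum to
\[
  \Big(\frac1b-\frac1\bp\Big)\alpha\,(Y-bc_0)+O\big(|\Pi_{\rm out}z|^2\big).
\]
Hence $\mathcal H'\le C\,\E_{\mu_\theta}X+o(1)$, where $X$ is the bounded variable
\[
  X=\mathbf 1_{K_N}\big\{\alpha^2+(Y-bc_0)^2+|\Pi_{\rm out}z|^2\big\}.
\]
Under $\pi_\theta$, the variables $\alpha$ and $z$ are centered Gaussians independent of $W$. On $K_N$ we
have $\frac1N\tr\phi_\theta(W)=c_0+o(1)$, and $\Pi_{\rm out}$ has rank $o(N)$. Condition on $W$ and apply
Bernstein's inequality. This gives $c>0$ such that $\pi_\theta(X\ge s)\le e^{-2csN}$ for each fixed $s>0$
and large $N$, uniformly in $\theta\le\theta_1$. Thus $\log\E_{\pi_\theta}e^{cNX}=o(N)$. By the entropy
inequality, $c\,\E_{\mu_\theta}X\le\mathcal H(\theta)+o(1)$. Gr\"onwall's lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
By rotation invariance, $x_{\theta_1}$ is uniform. Given $x$, the law $\pi_{\theta_1}$ is Gaussian with
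covariance at most $I/N$. So \eqref{eq:T2} and Proposition~\ref{prop:entropy} give
$\mu_{\theta_1}\approx\pi_{\theta_1}$. Under $\pi_{\theta_1}$ we have $h(x)\to\theta_1\ALG$. Moreover $h$
is the sum of $h^{[x]}+h(x)\la x,\cdot\ra^p$ and a form, linear in $z$, whose squared norm tends to
$1-\theta_1^2$. So for $\theta_1$ near $1$, the point $x_{\theta_1}$ has the required properties with
$\delta/2$ in place of $\delta$.

It remains to approximate \eqref{eq:flow}. On $K_N$, the field $v_\theta(x)$ is bounded and Lipschitz in
$(\theta,x)$, with constants independent of $N$. Replace $\phi_\theta$ by a polynomial uniformly close to
it on $[-C,C]$, and take small Euler steps followed by normalization. By Gr\"onwall's lemma, a bounded
degree and a bounded number of steps approximate $x_{\theta_1}$ to any fixed accuracy. Each product $Ay$ is
a directional derivative of the polynomial map $\nabla h$, so it is computed exactly from $p$ queries by
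interpolation.
\end{proof}

\section{Building the Algorithm: Proof of Theorem~\ref{thm:main}}\label{sec:algorithm}

Write $\omega,\chi,S,g$ for $\omega_2,\chi_2,S_2,g_2$. The algorithm has two stages.
\begin{enumerate}[label=(\arabic*)]
\item Run Proposition~\ref{prop:sample} with accuracy $\delta$ to obtain $x$. Let $V$ be the span of all
queried points, $x$ and $\nabla h(x)$. By Lemma~\ref{lem:fresh}, given this stage, the function
$\tilde h(y)=h(\rho x+y)-h(\rho x)$ is a $\zeta$-Hamiltonian on $V^\perp$.
\item Run $n$ steps of the gradient recursion on $\tilde h$. Use squared radii $r_0=0$, a small $r_1>0$,
and
\begin{equation}\label{eq:radii}
  \frac1{S-r_{k+1}}=\frac1{S-r_1}+\omega^2\zeta'(r_k).
\end{equation}
Output the normalization of $\rho x+m_n$.
\end{enumerate}
Let $\P$ be the joint law of $h$ and the seed. The next proposition provides a tilted law under which the
algorithm succeeds, while the instance remains almost typical.

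\begin{proposition}\label{prop:tilt}
Fix $q\in(0,1)$ and $\eta>0$. There are $r_1,n$ such that for every $\delta\le\eta/2$ there is a
probability measure $\Q\ll\P$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item With $\Q$-probability $1-o(1)$, we have $h(x_{\rm out})\ge E_q-\eta$ and
$\mathrm d\Q/\mathrm d\P\le e^{(\kappa_q+2\eta)N}$.
\item If $E_q\le\OPT$, the laws of $h$ under $\Q$ and $\P$ are within $C\delta+o(1)$ in $\dd$, where
$C=C(p,q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
To sample from $\Q$, run stage (1) on a $\xi$-Hamiltonian $h_0$. Draw $\sigma$ uniformly in $V^\perp$ with
$|\sigma|^2=S$, and set $h=h_0+\omega\Gamma_{x,\sigma}$. The gradient of $\Gamma_{x,\sigma}$ vanishes on
$V$, so stage (1) behaves identically on $h$. Finally, condition the initial direction $e_1$ of stage (2)
on $\la e_1,\sigma\ra\ge\sqrt{r_1}$.

\emph{The law of $h$.} Since $V$ has bounded dimension, $\sigma$ can be coupled within $o(1)$ of a uniform
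vector of squared norm $S$ that is independent of $(h_0,x)$. The same is true of the vector $\sigma$ in
Proposition~\ref{prop:quiet}. The map $(x,\sigma)\mapsto\Gamma_{x,\sigma}$ is Lipschitz on bounded sets. So
(b) follows from Propositions~\ref{prop:sample} and~\ref{prop:quiet}.

\emph{The density.} Under $\Q$, we have $\tilde h=G+\omega\zeta(\la\sigma,\cdot\ra)$ for a
$\zeta$-Hamiltonian $G$. The conditioning event for $e_1$ has probability $(1-r_1/S)^{N/2}e^{o(N)}$. For
small $r_1$ it follows that $\mathrm d\Q/\mathrm d\P\le e^{\eta N}L(\tilde h)$. By Lemmas~\ref{lem:RS}
and~\ref{lem:shape}, $\frac1N\log L(\tilde h)\le\kappa_q+\eta$ with $\Q$-probability $1-o(1)$.

\emph{The energy.} All limits here are in $\Q$-probability. Put $D_k=\zeta'(r_k)-\zeta'(r_{k-1})$. We show
by induction that $\la e_k,\sigma\ra\to\sqrt{r_k-r_{k-1}}$. This holds for $k=1$. If it holds up to $k$,
then $\la m_k,\sigma\ra\to r_k$ and $|P_k^\perp\sigma|^2\to S-r_k$. We have
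$P_k^\perp\nabla\tilde h(m_{k-1})=0$. Apply Lemma~\ref{lem:fresh} to $G$, treating $\sigma$ as part of the
seed. It gives
\[
  z_k=P_k^\perp\big(\nabla\tilde h(m_k)-\nabla\tilde h(m_{k-1})\big)=w_k+\big(\omega D_k+o(1)\big)P_k^\perp\sigma.
\]
Hence $\la z_k,\sigma\ra\to\omega D_k(S-r_k)$ and $|z_k|^2\to D_k+\omega^2D_k^2(S-r_k)$. Therefore
\[
  \la e_{k+1},\sigma\ra^2\to\frac{\omega^2D_k(S-r_k)^2}{1+\omega^2D_k(S-r_k)}=r_{k+1}-r_k
\]
by \eqref{eq:radii}, which completes the induction. Since
$\la\nabla\tilde h(m_k),m_{k+1}-m_k\ra=\sqrt{r_{k+1}-r_k}\,|z_k|$, the same computation and \eqref{eq:step}
give
\[
  G(m_{k+1})-G(m_k)\to\omega D_k(S-r_k)-\omega\zeta'(r_k)(r_{k+1}-r_k).
\]
Also $G(m_1)\to0$. The sum telescopes, and we obtain
\[
  \tilde h(m_n)\to\omega\zeta(r_n)+\omega\zeta'(r_{n-1})(S-r_n).
\]
By \eqref{eq:radii}, $r_k$ increases to the smallest solution of $g'(r)=\frac1S-\frac1{S-r_1}$. By
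Lemma~\ref{lem:shape}, this solution tends to $d$ as $r_1\to0$. So for small $r_1$ and large $n$, the norm
of $\rho x+m_n$ is close to $1$, and $\tilde h(m_n)$ is close to $\omega\zeta(d)+\chi\zeta'(d)$. Since
$h(\rho x)\ge\rho^p(\ALG-\delta)$, the identity \eqref{eq:energy} proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The formula.} Proposition~\ref{prop:tilt}(a) gives
$\P[h(x_{\rm out})\ge E_q-\eta]\ge\frac12e^{-(\kappa_q+2\eta)N}$. The function $\kappa$ is convex and
finite, hence continuous. So Theorem~\ref{thm:annealed}(i) implies $\kappa(E_q)\le\kappa_q$. For the
converse, let
\[
  B(s)=\sqrt{\xi''(s)}\quad(s\le q),\qquad B(s)=\sqrt{\xi''(q)}+\omega\zeta'(s-q)\quad(s\ge q).
\]
On $(0,q]$ the ratio $B'/\xi''=\xi'''/(2(\xi'')^{3/2})$ is decreasing. So $B\in\sB_\omega$ by
Lemma~\ref{lem:shape}. We have $B(q)=1/(\omega S)$ and $B(1)=1/\chi$, and therefore
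\[
  \int_0^1B=\rho^p\ALG+\frac{t_q}\omega+\omega\zeta(d)=E_q,\qquad
  \int_0^1\frac{\xi''}B=\rho^p\ALG-\frac{\log(1-t_q)}\omega.
\]
Here we used \eqref{eq:gprime} and \eqref{eq:energy}. Thus
$\kappa(E_q)\ge\omega(E_q-\cP(B))=g(d)/2=\kappa_q$.

\emph{Typical instances.} Let $E=E_q\le\OPT$ and $\eta<1/2$. We add noise to the input, which makes the
success probability regular as a function of the instance. Call the input $h_1$. The final algorithm draws
an independent $\xi$-Hamiltonian $h_2$ as part of its seed, and runs the two stages on
\[
  h=\sqrt{1-\eps}\,h_1+\sqrt\eps\,h_2.
\]
By Proposition~\ref{prop:regular}(i), we can fix $\eps>0$ so that
\begin{equation}\label{eq:noise}
  \P\Big[\max_{|y|=1}\sqrt\eps\,h_2(y)>\eta\Big]\le e^{-(\kappa_q+5)N}.
\end{equation}
Define $\Phi\ge0$ by
\[
  \P[h(x_{\rm out})\ge E-\eta\,|\,h_1]=e^{-N\Phi(h_1)^2}.
\]
We claim that $\Phi$ is $(2\eps)^{-1/2}$-Lipschitz. This is the Gaussian case of Wang's Harnack inequality
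\cite{Wan97}. Indeed, let $\ell=\|h_1-h_1'\|/\sqrt{2\eps}$. H\"older's inequality for the shifted Gaussian
$h$ gives
\[
  \Phi(h_1')^2\ge(1-1/r)\,\Phi(h_1)^2-(r-1)\ell^2\qquad\text{for all }r>1.
\]
If $\Phi(h_1)>\ell>0$, the choice $r=\Phi(h_1)/\ell$ yields $\Phi(h_1')\ge\Phi(h_1)-\ell$.

Extend $\Q$ to the present probability space by using the same density, which is a function of $h$ and the
seed of the two stages. Let $\mathcal B=\{\Phi(h_1)^2>\kappa_q+3\eta\}$. By
Proposition~\ref{prop:tilt}(a),
\[
  \Q(\mathcal B)\le e^{(\kappa_q+2\eta)N}\,\P\big[\mathcal B,\ h(x_{\rm out})\ge E-\eta\big]+o(1)
  \le e^{-\eta N}+o(1).
\]
Under both measures, $h_3=\sqrt\eps\,h_1-\sqrt{1-\eps}\,h_2$ is a $\xi$-Hamiltonian independent of $h$,
and $h_1=\sqrt{1-\eps}\,h+\sqrt\eps\,h_3$. By Proposition~\ref{prop:tilt}(b), the two laws of $h_1$ are
within $C\delta+o(1)$. So for small $\delta$, the $\P$-median of $\Phi$ is at most
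\[
  \sqrt{\kappa_q+3\eta}+\frac{4C\delta}{\sqrt{2\eps}}.
\]
Choose $\delta$ small in terms of $\eps$ and $\eta$. By Gaussian concentration,
$\Phi(h_1)^2\le\kappa_q+4\eta$ with probability $1-e^{-cN}$. For such $h_1$, \eqref{eq:noise} gives
\[
  \P\big[h_1(x_{\rm out})\ge E-2\eta\,\big|\,h_1\big]\ge\tfrac12e^{-(\kappa_q+4\eta)N}.
\]
The algorithm makes boundedly many queries. Drawing $h_2$ and evaluating each gradient take $O(N^p)$
operations. Renaming $\eta$ completes the proof.
\end{proof}

\end{document}
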